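# Network-Independent Attack Attenuation With Fixed-Time Costs: Sharp Exponent Thresholds for First-Order Formations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vu and Doan recently proposed a zero-sum formation game whose state penalty contains the powers $|\chi_i|^{2\alpha}$ and $|\chi_i|^{2\beta}$, $0<\alpha<1<\beta$, of each local coordination error. This paper asks whether a single attenuation level against false-data-injection (FDI) attacks can serve every network. The question is answered for scalar first-order followers on undirected or detail-balanced graphs. The followers start in formation, remain in a bounded operating region, and share a continuous, sign-preserving static feedback of the local error. A network-independent level is attainable if and only if $\alpha>1/2$, and an explicit terraced policy attains one. Policies that behave like $|\chi_i|^{\alpha}\operatorname{sgn}\chi_i$ near zero, as the local Hamilton–Jacobi–Isaacs (HJI) policy with zero neighboring inputs does, have a higher threshold. They succeed if and only if $\alpha>\alpha_c\approx0.5218$. For $\alpha<1/2$, even static local policies tuned to each follower need a level of order at least $N^{1/2-\alpha}$ on some $N$-follower network. The exact range of network-independent $L_p$ gains, $1<p<\infty$, is also found for every nonlinear power-law protocol.

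**Index Terms**—False-data-injection attack, fixed-time control, graphical games, multi-agent systems, string stability.

## I. Introduction

In leader–follower formation control, each follower acts on a coordination error $\chi_i$ computed from its neighbors. A false signal injected into one actuator therefore forces other followers to spend control effort. Vu and Doan [1] model this conflict as a zero-sum graphical game with attenuation level $\gamma$. They treat saturation through the nonquadratic utility of [2] and add the powers $|\chi_i|^{2\alpha}$ and $|\chi_i|^{2\beta}$ to the state penalty in order to induce fixed-time behavior [3]. Fractional powers are also the basis of finite-time formation protocols [4] and of finite-time optimal regulators [5]. The analysis in [1] fixes the network and accepts every $\alpha\in(0,1)$.

For large formations it matters whether $\gamma$ must grow with the network. Such growth has been studied for linear strings and consensus networks [6]–[8], and sufficient conditions for scalability in the supremum norm are known for nonlinear networks [9]. These results do not give energy gains for fractional-power feedback. Such feedback is infinitely stiff at zero error, so one attacked follower can drag many others along with it.

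For linear first-order protocols, network-independent $L_p$ gains follow from maximal regularity [10]. For the protocol with exponent $\alpha$, the energy identity gives such a gain at $p=1+1/\alpha$, whereas the game requires $p=2$. Estimates below the energy exponent can fail for nonlinear equations. Using the staircase laminates of Faraco [11], Colombo and Tione [12] and Schikorra [13] proved failures of this kind for the $p$-Laplace equation. The staircase attack used below is adapted from their work.

The main task is to prove matching positive results on all graphs at once. The building blocks are relatives of the functions of Burkholder [14] and Šverák [15], superposed over scales as in [16]. Guerra [17] proved that the Burkholder function is quasiconvex on symmetric matrices. Obstacle-type decompositions have yielded dimension-free linear estimates [18], [19], and cutting along a separating curve appears in [20]. Here a space–time obstacle problem on the graph is applied repeatedly, one level at a time.

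Three contributions result, all for the first-order model of Section II. *First*, a common local policy with a network-independent attenuation level exists exactly when $\alpha>1/2$ (Theorem 1). *Second*, the network-independent $L_p$ gains of power-law protocols are characterized, including the endpoint (Theorem 2). *Third*, power-type policies and the unsaturated two-power fixed-time protocol have the strictly larger threshold $\alpha_c$ (Theorem 3).

**Notation:** Write $\operatorname{sig}^m(z)=|z|^m\operatorname{sgn}z$ and $z_+=\max\{z,0\}$. The vector of ones is $\mathbf 1$, and vector inequalities are entrywise. Points of the plane are $\xi=(v,z)$, and $\check F(\xi)=F(-\xi)$. A function is separately convex if it is convex in each variable. Generic positive constants $c,C$ do not depend on the network or the time horizon.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

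As in [1], let $H=L+B_0$, where $L$ is the Laplacian of a nonnegatively weighted graph on $N$ followers and $B_0$ is the diagonal matrix of nonnegative pinning gains.

**Assumption 1 (Graph).** The leader is globally reachable, and $\Pi H$ is symmetric for some $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_N)$ with $\pi_i>0$.

Such a pair $(H,\Pi)$ is called a *network*. Undirected graphs correspond to $\Pi=I$. The matrix $\Pi H$ is positive definite, and

$$H_{ij}\le0\quad(i\ne j),\qquad H\mathbf 1\ge0,\qquad \mathbf 1^\top\Pi H\ge0. \tag{1}$$

A *chain* is the unit-weight path pinned at both ends, that is, $H=\operatorname{tridiag}(-1,2,-1)$ and $\Pi=I$.

**Definition 1 (Policies).** Fix an operating radius $R>0$ and an input bound $\bar u>0$. A *policy* is a continuous function $k:\mathbb R\to\mathbb R$ with $zk(z)>0$ for $z\ne0$. It is *admissible* if $|k|<\bar u$ on $[-R,R]$. It is of *power type with exponent $m$* if $k(z)/\operatorname{sig}^m(z)$ has a finite positive limit as $z\to0$.

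### B. Problem Formulation

The scalar formation errors obey

$$\dot e_i=u_i+w_i,\qquad u_i=-k(\chi_i),\qquad \chi=He,\qquad e(0)=0, \tag{2}$$

where the bounded signal $w_i$ lumps the FDI attack and the disturbance. The penalty and utility of [1] are

$$Q(z)=\kappa_0z^2+\kappa_1|z|^{2\alpha}+\kappa_2|z|^{2\beta},\qquad \mathcal U(u)=2r\bar u\int_0^u\tanh^{-1}(s/\bar u)\,ds, \tag{3}$$

with $\kappa_0,\kappa_1,\kappa_2,r>0$ and $0<\alpha<1<\beta$. The power series of $\mathcal U$ gives $ru^2\le\mathcal U(u)\le(2\ln2)\,ru^2$.

A *motion* is a Lipschitz map $e:[0,T]\to\mathbb R^N$ with $e(0)=0$. It is *closed* if $e(T)=0$, and *confined* if $|\chi_i(t)|\le R$ for all $i$ and $t$. The trajectories of (2) are exactly the motions, since $w_i=\dot e_i+k(\chi_i)$. For continuous $F(v,z)$, put

$$\langle F\rangle=\int_0^T\sum_{i=1}^N\pi_iF(\dot e_i,\chi_i)\,dt .$$

Inside brackets, $w$ abbreviates $v+k(z)$. The symmetry of $\Pi H$ gives

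$$\langle vz\rangle=\tfrac12e(T)^\top\Pi He(T)\ge0. \tag{4}$$

**Definition 2 (Scalable policy).** An admissible policy is *scalable* if there is a constant $\gamma$ such that

$$\langle Q(z)+\mathcal U(k(z))\rangle\le\gamma^2\langle w^2\rangle \tag{5}$$

for every network and every confined motion.

Holding one coordination error at the value $z$ for a long time, with the others at zero, shows that (5) requires

$$\gamma^2k(z)^2\ge\kappa_1|z|^{2\alpha},\qquad |z|\le R. \tag{6}$$

For $1<p<\infty$, let $G_p(k)\in[0,\infty]$ be the least $G$ such that

$$\langle|k(z)|^p\rangle\le G^p\langle|w|^p\rangle \tag{7}$$

for all networks and all motions, confined or not. Rescaling time shows that the validity of (7) is unchanged when $k$ is multiplied by a positive constant.

**Remark 1 (HJI policies are of power type).** For the plant (2), with the neighboring secure inputs set to zero, the local HJI equation of [1] is

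$$Q(z)-2r\bar u^2\ln\cosh\frac{H_{ii}V'(z)}{2r\bar u}+g_iV'(z)^2=0,$$

where $g_i>0$ collects the attack channels. Let $V$ be a positive definite $C^1$ solution on $[-R,R]$. Then $V'$ vanishes exactly at zero and has the sign of $z$. Since $\ln\cosh y\le y^2/2$, the number $d=H_{ii}^2/(4r)-g_i$ is positive, and $V'(z)^2\sim\kappa_1|z|^{2\alpha}/d$ as $z\to0$. Hence the HJI policy $k=\bar u\tanh(H_{ii}V'/(2r\bar u))$ is of power type with exponent $\alpha$.

**Remark 2 (The usual storage function).** On an undirected graph, the derivative of $\sum_i\int_0^{\chi_i}k$ is at most $\frac12(w^\top Hw-u^\top Hu)$. This proves (7) for $p=2$ with $G^2=\lambda_{\max}(H)/\lambda_{\min}(H)$. Thus each such network has a finite gain, but on chains this bound on $G$ grows linearly in $N$.

## III. Network Inequalities and Policy Design

### A. Inequalities Valid on Every Network

Let $\mathcal P$ be the set of continuous functions $F$ with $F(0)=0$ such that $\langle F\rangle\ge0$ for all networks and all closed motions. It is a convex cone, it is closed under locally uniform limits, and it contains $\pm vz$ by (4). A continuous majorant of a member belongs to $\mathcal P$ if it vanishes at the origin. Changing the sign of $e$ and reversing time show that $F\in\mathcal P$ implies $\check F\in\mathcal P$ and $F(-v,z)\in\mathcal P$.

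**Lemma 1 (Removing a corner).** Let $A,B>0$, $S=[A,\infty)\times[B,\infty)$, and $\varphi=(v-A)_+(z-B)_+$. Let $F$ be continuous with $F(0)=0$, and let $\ell=c_0vz+c_1v+c_2z+c_3$ have real coefficients with $c_2\ge0$. Suppose that $D=F-\ell$ is nonincreasing in each variable and vanishes on $S$. If $F+\mu\varphi\in\mathcal P$ for some $\mu\ge0$, then $F\in\mathcal P$.

*Proof.* Note that $D\ge0$. Fix a closed motion $e$ with $K$-Lipschitz components, extend it by zero, and put $e^n=e(n\tau)$ for $n\in\mathbb Z$ and $0<\tau\le1$. For a sequence $y=(y^n)$ in $\mathbb R^N$, define

$$v_i^n(y)=(y_i^n-y_i^{n-1})/\tau,\qquad z_i^n(y)=(Hy^n)_i .$$

Let $\mathcal Y$ consist of the sequences with $y^n\le e^n$ and $\min\{v_i^n(y)-A,\,z_i^n(y)-B\}\le0$ for all $i,n$. It contains the constant sequence $-\|e\|_\infty\mathbf 1$. By (1), $v_i^n$ and $z_i^n$ are continuous in $y_i^n$ and nonincreasing in every other entry. Therefore the entrywise supremum $\bar y$ of $\mathcal Y$ belongs to $\mathcal Y$. At each index, one of two cases occurs.

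(a) If $\bar y_i^n<e_i^n$, then $(v_i^n(\bar y),z_i^n(\bar y))\in S$. Otherwise this entry could be raised slightly without leaving $\mathcal Y$.

(b) If $\bar y_i^n=e_i^n$, then $v_i^n(\bar y)\ge v_i^n(e)$ and $z_i^n(\bar y)\ge z_i^n(e)$.

In both cases,

$$D(v_i^n(\bar y),z_i^n(\bar y))\le D(v_i^n(e),z_i^n(e)),\qquad \varphi(v_i^n(\bar y),z_i^n(\bar y))=0. \tag{8}$$

Because $H\mathbf 1\ge0$, the shifted sequences $\bar y^{\,n\pm1}-K\tau\mathbf 1$ belong to $\mathcal Y$. Hence $|v_i^n(\bar y)|\le K$.

In case (a), $\bar y_i^n\ge\bar y_i^{n-1}+A\tau$. A run of consecutive times of type (a) therefore has at most $2\|e\|_\infty/(A\tau)$ terms, and it can begin at $n$ only if $e_i^n>e_i^{n-1}$. Consequently, the piecewise linear interpolants $y_\tau$ of $\bar y$ and $e_\tau$ of $(e^n)$ are closed motions on a common interval independent of $\tau$.

On both motions, $\langle vz\rangle=\langle v\rangle=0$. By (1), $\langle z\rangle_{y_\tau}\le\langle z\rangle_{e_\tau}$, so $\langle\ell\rangle_{y_\tau}\le\langle\ell\rangle_{e_\tau}$. Within one time step, the coordination errors vary by $O(\tau)$. Uniform continuity and (8) now give

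$$0\le\langle F+\mu\varphi\rangle_{y_\tau}\le\langle F\rangle_{e_\tau}+o(1).$$

As $\tau\to0$, $e_\tau\to e$ uniformly and $\dot e_\tau\to\dot e$ boundedly almost everywhere. Thus $\langle F\rangle_e\ge0$. ∎

For $A,B>0$, define the continuous function

$$\Lambda_{A,B}(v,z)=\begin{cases}vz,&v\le A\text{ and }z\le B,\\ Bv+Az-AB,&\text{otherwise.}\end{cases}$$

For a function $P$ defined outside the open third quadrant, define the even function

$$P^\sharp(\xi)=\begin{cases}P(\xi),&v>0,\ z>0,\\ P(-\xi),&v<0,\ z<0,\\ \max\{P(\xi),P(-\xi)\},&vz\le0.\end{cases}$$

**Proposition 1 (Multilevel inequality).** Let $0<A_1\le\dots\le A_J$, $0<B_1\le\dots\le B_J$, and $\mu_j\ge0$. If $P=\sum_j\mu_j\Lambda_{A_j,B_j}$, then $P^\sharp\in\mathcal P$.

*Proof.* Let $S_j$ and $\varphi_j$ correspond to $(A_j,B_j)$ as in Lemma 1, and let $S_0=\mathbb R^2$. Put

$$\psi_j=(v-A_j)(z-B_j),\qquad \ell_j=-\sum_{i\le j}\mu_i\psi_i .$$

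Each $\ell_j$ has the form required in Lemma 1, and

$$\ell_j-\check\ell_j=2\sum_{i\le j}\mu_i(B_iv+A_iz). \tag{9}$$

Starting from $W_0=0$, define

$$X_j=\max\{W_{j-1},\ell_j,\check\ell_j\},\qquad Y_j=X_j-\mu_j\varphi_j,\qquad W_j=Y_j-\mu_j\check\varphi_j .$$

These functions are continuous and vanish at the origin, and $X_j$ and $W_j$ are even. The following statements are proved by induction, the case $j=0$ being trivial:

1. $W_j$ is separately convex.
2. $W_j-\ell_j$ is nonincreasing in each variable and vanishes on $S_j$.
3. $W_j\in\mathcal P$.

On $S_j\subset S_{j-1}$, one has $W_{j-1}=\ell_j+\mu_j\psi_j\ge\ell_j\ge\check\ell_j$. Hence $Y_j=W_j=\ell_j$ there.

Consider a line on which $v$ is constant. If $v\ge A_j$, then $X_j-\ell_j$ is convex, nonnegative, and zero at $z=B_j$. The function $Y_j-\ell_j$ is obtained by replacing it with zero for $z\ge B_j$, so it is convex and nonincreasing. If $v<A_j$, then

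$$Y_j-\ell_j=\max\{(W_{j-1}-\ell_{j-1})+\mu_j\psi_j,\ 0,\ \check\ell_j-\ell_j\}$$

is a maximum of convex nonincreasing functions of $z$. Lines on which $z$ is constant are treated in the same way.

No axis-parallel line meets both $S_j$ and $-S_j$. On each such line, $W_j$ therefore equals $Y_j$ or $\check Y_j$, which proves statement 1. The continuous function $W_j$ equals $Y_j$ outside $-S_j$ and $\check\ell_j$ on $-S_j$, so (9) gives statement 2.

Since $X_j\ge W_{j-1}$, one has $X_j\in\mathcal P$, and Lemma 1 gives $Y_j\in\mathcal P$. Then $\check Y_j=W_j+\mu_j\varphi_j\in\mathcal P$, and a second use of Lemma 1 proves statement 3.

It remains to compare $W_J$ with $P^\sharp$. Let $\bar\mu=\sum_j\mu_j$, and fix $\xi$ outside the open third quadrant. Let $I$ be the set of indices $j$ with $v>A_j$ or $z>B_j$. Then

$$P(\xi)-\bar\mu vz=-\sum_{j\in I}\mu_j\psi_j(\xi).$$

Let $j_0$ be the largest index with $\xi\in S_{j_0}$. For $1\le j\le j_0$, either $j\in I$ or $\psi_j(\xi)=0$. For $j>j_0$, $\psi_j(\xi)\le0$ when $j\in I$, and $\psi_j(\xi)\ge0$ otherwise. It follows that

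$$\ell_j(\xi)\le P(\xi)-\bar\mu vz,\qquad j\ge j_0. \tag{10}$$

By the recursion, $W_J(\xi)\le\max_{j\ge j_0}\max\{\ell_j(\xi),\ell_j(-\xi)\}$. If $v,z>0$, then $\ell_j(-\xi)\le\ell_j(\xi)$ by (9). If $vz\le0$, then $j_0=0$ and (10) applies to both $\pm\xi$. Together with evenness, this gives $W_J+\bar\mu vz\le P^\sharp$ everywhere. Finally, $P^\sharp$ is continuous because $P(\xi)\ge0=P(-\xi)$ on the positive half-axes. ∎

**Remark 3 (Infinitely many levels).** Outside the open third quadrant, $|\Lambda_{A,B}|\le B|v|+A|z|+AB$. On any compact set, $\Lambda_{A,B}=vz$ once $A$ and $B$ are large. These bounds show that the series and the integral denoted by $P$ below are locally uniform limits of finite sums outside that quadrant. Proposition 1 therefore applies to them.

### B. The Terraced Policy

**Lemma 2 (Gain certificate).** Let $k$ be a policy.

(i) If (7) holds for all closed motions, then it holds for all motions.

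(ii) Suppose that $F\in\mathcal P$ satisfies $F(-k(z),z)<0$ for $z\ne0$. Suppose also that, for some $M>1$ and $m>0$,

$$k(Mz)=M^mk(z),\qquad F(M^mv,Mz)=M^{mp}F(v,z).$$

Then $G_p(k)<\infty$.

*Proof.* (i) Continue a given motion with $w=0$. The derivative of $\frac12e^\top\Pi He$ is then $-\sum_i\pi_i\chi_ik(\chi_i)$, so $e\to0$. This continuation can only increase the left side of (7) and does not change the right side. Once $e$ is small, close the motion by a straight segment of unit duration, whose contribution is arbitrarily small.

(ii) On the compact set $1\le\max\{|v|^{1/m},|z|\}\le M$, choose $c>0$ such that $F+c|k|^p<0$ wherever $w=0$. Compactness gives $F+c|k|^p\le C|w|^p$ on this set, and scaling extends the inequality to the plane. Integrate along closed motions and apply (i). ∎

For $1/2<\alpha<1$, put $M=2^{1/(2\alpha-1)}$. The *terraced policy* is the odd function defined by

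$$k_{\rm ter}(z)=\min\{1+2(1-M^{-\alpha})(z-1),\,M^\alpha\}\quad(1\le z\le M),\qquad k_{\rm ter}(Mz)=M^\alpha k_{\rm ter}(z). \tag{11}$$

Since $M^\alpha>2$, the ramp has slope greater than one and reaches $M^\alpha$ before $z=M$. Thus $k_{\rm ter}$ is continuous and nondecreasing, and $c|z|^\alpha\le|k_{\rm ter}(z)|\le C|z|^\alpha$.

**Proposition 2 (Gain of the terraced policy).** For $1/2<\alpha<1$, $G_2(k_{\rm ter})<\infty$.

*Proof.* Write $k=k_{\rm ter}$, and let

$$P=\sum_{j\in\mathbb Z}M^{(\alpha-1)j}\Lambda_{M^{\alpha j},M^j}.$$

The series converges because $1/2<\alpha<1$. Hence $P^\sharp\in\mathcal P$, and $P^\sharp(M^\alpha v,Mz)=M^{2\alpha}P^\sharp(v,z)$.

Let $1\le z\le M$. At both points $\pm(-k(z),z)$, the terms with $j\le0$ are given by the affine formula for $\Lambda$, and the terms with $j\ge1$ by the product formula. Since $\sum_{j\le0}M^{(2\alpha-1)j}=2$,

$$P^\sharp(-k(z),z)=|2z-c_1k(z)|-c_0zk(z)-c_3,$$

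where

$$c_0=\sum_{j\ge1}M^{(\alpha-1)j}>M^{\alpha-1},\qquad c_1=\frac1{1-M^{-\alpha}}\in(1,2),\qquad c_3=\sum_{j\le0}M^{2\alpha j}>1.$$

On the ramp, $2z-c_1k(z)=2-c_1\in(0,1)$, so the expression is negative. On the plateau,

$$0<2z-c_1k(z)<2z=M^{2\alpha-1}z<c_0zk(z),$$

so it is negative again. Scaling and evenness cover all $z\ne0$, and Lemma 2 applies. ∎

## IV. Attenuation Analysis

### A. Staircase Attacks

Say that $k$ has *chain gain at most $G$ in $L_p$* if (7) holds for all closed confined motions on chains. By (5), a scalable policy has chain gain at most $\gamma/\sqrt r$ in $L_2$.

A *laminate from $\xi_0$* is a probability measure obtained from the point mass at $\xi_0$ by finitely many splittings inside the strip $|z|<R$. Each splitting replaces one atom by two atoms on a horizontal or vertical line, preserving mass and barycenter.

**Lemma 3 (Laminates are attacks).** If $k$ has chain gain at most $G$ in $L_p$, then every laminate $\nu$ from a point $(A,0)$, $A\in\mathbb R$, satisfies

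$$\int|k(z)|^p\,d\nu\le G^p\int|v+k(z)|^p\,d\nu. \tag{12}$$

The proof is in Appendix A. For small $A>0$, let $\zeta(A)$ be the least $\zeta>0$ with $k(-\zeta)=-A$.

**Lemma 4 (Staircase bound).** Let $k$ have chain gain at most $G<\infty$ in $L_p$. Suppose that $m,\eta,\bar k,\theta>0$ satisfy $k(B)\le\bar kB^m$ and $\zeta(\eta B^m)\le\theta B$ for all small $B>0$. Then

$$mp\ge\frac{m\eta}{\eta+\bar k}+\frac1{1+\theta}+\frac1{1+\theta}\left(\frac{\eta}{G(\eta+\bar k)}\right)^p. \tag{13}$$

*Proof.* Fix $\lambda>1$ and a small $B_*>0$. For $0\le j\le J$, put $B_j=B_*\lambda^{j-J}$, $A_j=\eta B_j^m$, and $\zeta_j=\zeta(A_j)$.

Split $(A_0,0)$ into $(A_0,-\zeta_0)$ and $(A_0,B_0)$. For $j=1,\dots,J$, split $(A_{j-1},B_{j-1})$ into $(-k(B_{j-1}),B_{j-1})$ and $(A_j,B_{j-1})$. Then split the latter point into $(A_j,-\zeta_j)$ and $(A_j,B_j)$. The mass $\omega_j>0$ that reaches $(A_j,B_j)$ satisfies

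$$\frac{\omega_j}{\omega_{j-1}}=\frac{A_{j-1}+k(B_{j-1})}{A_j+k(B_{j-1})}\cdot\frac{B_{j-1}+\zeta_j}{B_j+\zeta_j}\le q(\lambda):=\frac{\eta+\bar k}{\eta\lambda^m+\bar k}\cdot\frac{\lambda^{-1}+\theta}{1+\theta}.$$

For $j\ge1$, the atom $(A_j,-\zeta_j)$ has $|k|=A_j$ and mass

$$\omega_j\frac{B_j-B_{j-1}}{B_{j-1}+\zeta_j}\ge\omega_j\frac{\lambda-1}{1+\theta\lambda}.$$

The only final atom with $v+k(z)\ne0$ is $(A_J,B_J)$, where $0<v+k(z)\le A_J(\eta+\bar k)/\eta$. Dividing (12) by $\omega_JA_J^p$ gives

$$\frac{\lambda-1}{1+\theta\lambda}\sum_{i=0}^{J-1}\bigl(q(\lambda)\lambda^{mp}\bigr)^{-i}\le\left(\frac{G(\eta+\bar k)}\eta\right)^p.$$

Letting $J\to\infty$ yields

$$1-\frac1{q(\lambda)\lambda^{mp}}\ge\frac{\lambda-1}{1+\theta\lambda}\left(\frac\eta{G(\eta+\bar k)}\right)^p.$$

Divide by $\lambda-1$ and let $\lambda\downarrow1$. Since $q(1)=1$ and $q'(1)=-\frac{m\eta}{\eta+\bar k}-\frac1{1+\theta}$, this proves (13). ∎

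### B. Costs That Admit a Scalable Policy

**Theorem 1 (Threshold over all local policies).** Consider (2)–(3) under Assumption 1.

(a) A scalable policy exists if and only if $\alpha>1/2$. In that case, $\varepsilon k_{\rm ter}$ is scalable whenever $0<\varepsilon k_{\rm ter}(R)<\bar u$. For $\alpha\le1/2$, no admissible policy satisfies (5) with one $\gamma$ on all chains.

(b) For every $N\ge2$, there is an undirected network with the following property. If followers using arbitrary admissible policies $k_1,\dots,k_N$ satisfy (5) for all its confined motions, then

$$\gamma\ge\frac{\sqrt{r(N-1)/2}}{2+(4N)^\alpha}. \tag{14}$$

*Proof.* (a) Let $\alpha>1/2$ and $k=\varepsilon k_{\rm ter}$. Then $Q+\mathcal U(k)\le Ck^2$ on $[-R,R]$, and Proposition 2 gives (5).

Now let $\alpha\le1/2$, and suppose that (5) holds on all chains. Put $G=\gamma/\sqrt r$. For $0<B<R$, split $(-k(B),0)$ into $(-k(B),B)$ and $(-k(B),-R/2)$. Inequality (12) gives

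$$\frac R2\,k(B)^2\le G^2B\bigl(k(B)+|k(-R/2)|\bigr)^2. \tag{15}$$

Hence $k(B)\le\bar kB^{1/2}$ for some $\bar k$. By (6), $\zeta(A)\le\gamma^2A^2/\kappa_1$ for small $A$. Lemma 4 therefore applies with $m=1/2$, $p=2$, any $\eta>0$, and $\theta=\gamma^2\eta^2/\kappa_1$. It gives

$$1>\frac\eta{2(\eta+\bar k)}+\frac1{1+\gamma^2\eta^2/\kappa_1}=1+\frac\eta{2\bar k}+O(\eta^2),$$

which is false for small $\eta$.

(b) Take $H=I-\frac N{N^2+1}\mathbf 1\mathbf 1^\top$, so that $e_i=\chi_i+N\sum_l\chi_l$. For small $A>0$, let $\zeta_i^\pm(A)$ be the least $\zeta>0$ with $|k_i(\pm\zeta)|=A$, and let

$$\Sigma(A)=\sum_i\bigl(\zeta_i^+(A)+\zeta_i^-(A)\bigr).$$

Condition (6) holds for each $k_i$, so $\Sigma(A)=O(A^{1/\alpha})$ as $A\to0$.

Fix a follower $j$. Put $\tau=\Sigma(A)/A$ and $K_j=\max_{[0,2\Sigma(A)]}k_j$. The following motion is confined when $A$ is small.

First, move linearly in time $\tau$ to $\chi_i=-\zeta_i^-(A)$ for $i\ne j$ and $\chi_j=\sum_{i\ne j}\zeta_i^-(A)$. During this phase $e=\chi$, and every $|w_i|$ is at most $2A+K_j$.

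Next, hold $\chi_i$ fixed for $i\ne j$, and increase $\chi_j$ at rate $A/N$ for time $N\tau$. Then $\dot e_i=u_i=A$ and $w_i=0$ for $i\ne j$, while $|w_j|\le2A+K_j$.

Applying (5) to this motion gives

$$r(N-1)A^2N\tau\le2\gamma^2N\tau(2A+K_j)^2 .$$

Thus $K_j\ge\lambda A$, where $\lambda=\gamma^{-1}\sqrt{r(N-1)/2}-2$. If $\lambda\le1$, then (14) holds. Otherwise $\zeta_j^+(\lambda A)\le2\Sigma(A)$, and the mirror-image motion gives the same bound for $\zeta_j^-(\lambda A)$. Summing over $j$ gives $\Sigma(\lambda A)\le4N\Sigma(A)$ for all small $A$. Iteration yields $\Sigma(\lambda^{-n}A)\ge(4N)^{-n}\Sigma(A)$. Comparison with $\Sigma(A)=O(A^{1/\alpha})$ forces $\lambda\le(4N)^\alpha$, which is (14). ∎

**Remark 4 (Convergence without attack).** Let $k=\varepsilon k_{\rm ter}$, $w=0$, and $e(0)\neq0$. Since $k$ is nondecreasing, $\dot\chi=-Hk(\chi)$ and (1) show that $\max_i|\chi_i|$ does not increase. Moreover, $V=\frac12e^\top\Pi He$ satisfies $\dot V\le-c_HV^{(1+\alpha)/2}$ for a network-dependent $c_H>0$. The terraced policy therefore retains finite-time convergence.

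### C. Power Laws and HJI Policies

For $m>0$, $m\ne1$, let $\sigma_*(m)$ be the root in $(\max\{1,m\},1+m)$ of

$$\left(\frac{1+m-\sigma}\sigma\right)^{1+m}=\left(\frac{\sigma-1}{\sigma-m}\right)^{1-m}. \tag{16}$$

On this interval, the left side strictly decreases to zero and the right side strictly increases from zero. Hence the root exists and is unique.

**Theorem 2 (Exact $L_p$ range).** Let $m>0$, $m\ne1$, and $1<p<\infty$. Then $G_p(\operatorname{sig}^m)<\infty$ if and only if $mp>\sigma_*(m)$. If $mp\le\sigma_*(m)$, no power-type policy with exponent $m$ has finite chain gain in $L_p$.

*Proof.* For sufficiency, put $\sigma=mp$. A certificate for Lemma 2 is given in each of three cases.

*Case 1: $\sigma_*(m)<\sigma<1+m$.* For $\theta>0$, let

$$P=\int_0^\infty\Lambda_{(\theta\lambda)^m,\lambda}\,\lambda^{\sigma-m-2}\,d\lambda .$$

The integral converges as described in Remark 3 because $\max\{1,m\}<\sigma<1+m$. Thus $P^\sharp\in\mathcal P$, and $P(M^mv,Mz)=M^\sigma P(v,z)$ for all $M>0$.

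The curve $v=-\operatorname{sig}^m(z)$ has two branches, which contain $(-1,1)$ and $(\theta^m,-\theta)$ respectively. At both points, the formula for $\Lambda$ changes at $\lambda=1$, so

$$P=\frac{vz}{1+m-\sigma}+\frac v{\sigma-m}+\frac{\theta^mz}{\sigma-1}-\frac{\theta^m}\sigma .$$

Substitution gives

$$P(-1,1)=\frac{\theta^m-\theta_2}{\sigma(\sigma-1)},\qquad P(\theta^m,-\theta)=\frac{m\theta^m(\theta_1-\theta)}{(1+m-\sigma)(\sigma-1)},$$

where

$$\theta_1=\frac{(1+m-\sigma)(\sigma-1)}{\sigma(\sigma-m)},\qquad \theta_2=\frac{\sigma(\sigma-1)}{(1+m-\sigma)(\sigma-m)}. \tag{17}$$

By (16), $\theta_1^m<\theta_2$ is equivalent to $\sigma>\sigma_*(m)$. Choose $\theta_1<\theta<\theta_2^{1/m}$. Then $P$ is negative on both branches, and so is $P^\sharp$.

*Case 2: $\sigma=1+m$.* Take $F=vz$.

*Case 3: $\sigma>1+m$.* By Proposition 1 and time reversal,

$$Z_\lambda(v,z)=\Lambda^\sharp_{\lambda^m,\lambda}(-v,z)+vz$$

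belongs to $\mathcal P$. It vanishes when $|v|\le\lambda^m$ and $|z|\le\lambda$. For $\lambda\le1$, it satisfies $|Z_\lambda|\le C(1+|v|)(1+|z|)$. On the curve $v=-\operatorname{sig}^m(z)$, it equals $-(|z|^m-\lambda^m)_+(|z|-\lambda)_+$. Hence

$$F=\int_0^\infty Z_\lambda\,\lambda^{\sigma-m-2}\,d\lambda \tag{18}$$

converges locally uniformly and satisfies the hypotheses of Lemma 2.

*Necessity.* Let $k$ be of power type with exponent $m$ and have finite chain gain. After rescaling time, assume $k(z)\sim\operatorname{sig}^m(z)$ as $z\to0$. Evaluate (17) at $\sigma=\sigma_*(m)$, so that $\theta_1^m=\theta_2$. Lemma 4 applies with $\eta=\theta_2$, any $\bar k>1$, and any $\theta>\theta_1$. As $\bar k\downarrow1$ and $\theta\downarrow\theta_1$, the last term of (13) has a positive limit. Therefore

$$mp>\frac{m\theta_2}{1+\theta_2}+\frac1{1+\theta_1}=\frac{\sigma_*(\sigma_*-1)}{2\sigma_*-1-m}+\frac{\sigma_*(\sigma_*-m)}{2\sigma_*-1-m}=\sigma_* .$$

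This completes the proof. ∎

**Remark 5 (Relation to the $p$-Laplacian).** Theorem 2 and Lemma 4 identify $\sigma_*(m)$ with

$$\max_{\theta>0}\left[\frac{m\theta^m}{1+\theta^m}+\frac1{1+\theta}\right].$$

This is the exponent of the counterexamples in [12], [13] for the $(m+1)$-Laplacian. Theorem 2 shows that it is the exact threshold for the network dynamics (2). No claim is made about the elliptic equation.

For $1/2<\alpha<1$, equation (16) shows that $2\alpha>\sigma_*(\alpha)$ is equivalent to

$$(1-\alpha)\ln\frac{2\alpha-1}\alpha+(1+\alpha)\ln\frac{2\alpha}{1-\alpha}>0. \tag{19}$$

Both summands strictly increase on $(1/2,1)$, and their sum runs from $-\infty$ to $+\infty$. Let $\alpha_c\approx0.5218$ be its unique zero. Since $\sigma_*(\alpha)>1$, for every $\alpha\in(0,1)$ the condition $2\alpha>\sigma_*(\alpha)$ holds exactly when $\alpha>\alpha_c$.

**Theorem 3 (Threshold for power-type policies).** Consider (2)–(3) under Assumption 1.

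(a) An admissible power-type policy with exponent $\alpha$ is scalable if and only if $\alpha>\alpha_c$.

(b) Let $k=b_1\operatorname{sig}^\alpha+b_2\operatorname{sig}^\beta$ with $b_1,b_2>0$. There is a constant $\gamma$ such that $\langle Q+rk^2\rangle\le\gamma^2\langle w^2\rangle$ for all networks and all motions, confined or not, if and only if $\alpha>\alpha_c$.

*Proof.* In both parts, necessity follows from Theorem 2. Assume $\alpha>\alpha_c$, so that $G=G_2(\operatorname{sig}^\alpha)$ is finite.

(a) Let $k\sim b\operatorname{sig}^\alpha$ at zero. For each $\epsilon>0$, there is $C_\epsilon$ such that

$$(k-b\operatorname{sig}^\alpha)^2\le\epsilon|z|^{2\alpha}+C_\epsilon\,zk(z),\qquad|z|\le R.$$

For a confined motion, put $X=\langle|z|^{2\alpha}\rangle$ and $Y=\langle w^2\rangle$. By (4), $\langle zk\rangle\le\langle zw\rangle\le R^{1-\alpha}\sqrt{XY}$. Hence

$$b^2X\le G^2\langle(v+b\operatorname{sig}^\alpha)^2\rangle\le2G^2\bigl(Y+\epsilon X+C_\epsilon R^{1-\alpha}\sqrt{XY}\bigr).$$

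Choosing $\epsilon$ small gives $X\le CY$. Since $Q+\mathcal U(k)\le C|z|^{2\alpha}$ on $[-R,R]$, inequality (5) follows.

(b) Since $Q\le Ck^2$ on $\mathbb R$, it suffices to prove $G_2(k)<\infty$, and one may take $b_2=1$. Let $F$ be the function (18) with $m=\beta$ and $\sigma=2\beta$. Let $F_1\in\mathcal P$ be the same integral restricted to $\lambda\ge1$. The proof of Lemma 2 and the bound on $Z_\lambda$ give

$$F_1\le C(v+\operatorname{sig}^\beta z)^2-c|z|^{2\beta}+C(1+|v|)(1+|z|).$$

Substitute $v=w-k(z)$. The exponents $2\alpha$, $2$, and $1+\beta$ are all smaller than $2\beta$, so Young's inequality gives $F_1\le C(w^2+1)-c|z|^{2\beta}$.

Outside the square $[-1,1]^2$, the function $w^2+zk(z)$ is bounded below by a positive constant. Inside the square, $F_1=0$ and $|z|^{2\beta}\le zk(z)$. Therefore

$$F_1\le C\bigl(w^2+zk(z)\bigr)-c|z|^{2\beta}$$

on the whole plane.

On a closed motion, $\langle zk\rangle=\langle zw\rangle$. Since $z^2\le Czk(z)$, the Cauchy–Schwarz inequality gives $\langle zk\rangle\le C\langle w^2\rangle$. Together with $\langle F_1\rangle\ge0$, this yields $\langle|z|^{2\beta}\rangle\le C\langle w^2\rangle$. Finally,

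$$b_1^2\langle|z|^{2\alpha}\rangle\le G^2\langle(w-\operatorname{sig}^\beta z)^2\rangle\le C\langle w^2\rangle .$$

Lemma 2(i) completes the proof. ∎

## V. Examples

The values below are computed from the formulas above. No simulation is used.

*Square-root protocol.* Equation (16) gives $\sigma_*(1/2)\approx1.045$. The protocol $u_i=-\operatorname{sig}^{1/2}(\chi_i)$ thus has a network-independent $L_p$ gain exactly for $p>2\sigma_*(1/2)\approx2.090$. Its $L_2$ gain is unbounded over chains, and raising the feedback gain does not help.

*The exponents of [1].* The pair $\alpha=0.65$, $\beta=1.35$ satisfies (19). For first-order followers, both the terraced policy and every admissible power-type policy with this $\alpha$ are scalable.

*Between the thresholds.* For $\alpha=0.51$, the terraced policy is scalable, but an HJI policy from Remark 1 is not.

*Below both thresholds.* For $\alpha=1/4$, inequality (14) forces $\gamma\ge cN^{1/4}$ on the network of Theorem 1(b), however the individual policies are tuned.

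## VI. Discussion and Limitations

The results concern the cost and the local information pattern of [1], not its learning law. They extend at once to vector states under coordinatewise policies, because the vector cost is comparable to the sum of the scalar costs. A nonzero initial error in the operating region adds a term depending on $e(0)$ and the network to (5), as is seen by prefixing a straight motion from zero. Unknown drift is covered only when it is counted as part of $w$.

The restriction to first-order followers matters. For double integrators with $u=-\chi-\dot\chi$, the transfer function from $w$ to $\chi$ at an eigenvalue $\lambda$ of $H$ is $\lambda/(s^2+\lambda s+\lambda)$. Its peak is at least $\lambda^{-1/2}$, so even this linear law has no network-independent gain. The operating region is also needed under saturation, since letting $R\to\infty$ in (15) shows that $G_2(k)=\infty$ for every bounded policy.

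The attenuation levels are obtained by compactness and have not been optimized. For $1/2<\alpha\le\alpha_c$, the ratio $M$ in (11) exceeds $2^{22}$, so the terraced policy in that range mainly serves to establish the threshold. At the single value $\alpha=1/2$, impossibility is proved only for one policy common to all followers and networks. Dynamic policies and general directed graphs remain open.

## VII. Conclusion

For first-order formations on undirected or detail-balanced graphs, the low-order exponent of the two-power cost decides whether attack attenuation can be independent of the network. A common static local policy achieves this on a bounded operating region exactly when $\alpha>1/2$. Power-type policies with exponent $\alpha$ require $\alpha>\alpha_c\approx0.5218$. Neither threshold depends on $\beta$, and unit-weight chains already exhibit both failures.

## Appendix A: Realization of Laminates on Chains

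This appendix proves Lemma 3 by adapting the usual oscillation construction for laminates (see, e.g., [12]). Put $F=G^p|v+k(z)|^p-|k(z)|^p$. For $E\in C_c^\infty((0,1)^2)$, with variables $(t,y)$, write $\mathcal DE=(E_t,-E_{yy})$.

*Step 1: Sampling.* Suppose that $\max|E_{yy}|<R$. On the chain with $N=n-1$ followers, let

$$e_i(t)=n^2E(t/n^2,i/n),\qquad 0\le t\le n^2 .$$

Then $\dot e_i=E_t$ and $\chi_i=-E_{yy}+O(n^{-2})$, both evaluated at $(t/n^2,i/n)$. This motion is closed, and it is confined for large $n$. Therefore

$$\int_{(0,1)^2}F(\mathcal DE)=\lim_{n\to\infty}n^{-3}\langle F\rangle\ge0. \tag{20}$$

*Step 2: Splitting.* Suppose that $\mathcal DE=\xi$ on an open set $O$, and let $\xi=\vartheta\xi'+(1-\vartheta)\xi''$ be a splitting. Choose $\phi\in C_c^\infty(O)$ with $0\le\phi\le1$ and $\phi=1$ on an open subset of nearly full measure in $O$.

Choose a smooth periodic function $h$ with mean zero and values in $[-\vartheta,1-\vartheta]$. Require it to equal $1-\vartheta$ and $-\vartheta$ on open sets with densities close to $\vartheta$ and $1-\vartheta$, respectively. Let $h_1,h_2$ be periodic with $h_1'=h_2''=h$.

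If $\xi'-\xi''=(d,0)$, add $d\,\delta\,\phi\,h_1(t/\delta)$ to $E$. If $\xi'-\xi''=(0,d)$, add $-d\,\delta^2\phi\,h_2(y/\delta)$. On $O$, the new function satisfies

$$\mathcal DE=\xi+\phi h\,(\xi'-\xi'')+O(\delta),$$

with no error on the open set where $\phi=1$. For small $\delta$, $\mathcal DE$ stays close to the segment $[\xi',\xi'']$. It equals $\xi'$ and $\xi''$ on open sets with measures close to $\vartheta|O|$ and $(1-\vartheta)|O|$.

Start from $E=0$ and repeat this step finitely many times. The distribution of $\mathcal DE$ then approximates any given laminate $\nu$ from the origin, with all values in a fixed compact subset of the strip $|z|<R$. By (20), $\int F\,d\nu\ge0$.

*Step 3: Moving the starting point.* Let $\nu$ be a laminate from $(A,0)$ with $A\ne0$. Split the origin into $(A,0)$ and $(-\epsilon A,0)$, with masses $\epsilon/(1+\epsilon)$ and $1/(1+\epsilon)$, and continue the first atom by $\nu$. Step 2 gives

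$$\epsilon\int F\,d\nu+G^p|\epsilon A|^p\ge0 .$$

Divide by $\epsilon$ and let $\epsilon\to0$. Since $p>1$, this proves (12). ∎
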